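\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pp}{\mathsf{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\allowdisplaybreaks
\begin{document}

\title{Asymptotically Distribution-free Run Lengths for Sequential Change-point Detection on the Minimum Spanning Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph-based sequential change-point detection scans an edge-count statistic over a similarity graph built on the latest $L$ observations. The available analytic thresholds are for nearest neighbor graphs and involve constants that depend on the data distribution. We show that these constants disappear for the weighted edge-count statistic on the minimum spanning tree. For independent and identically distributed observations and any symmetric dissimilarity without ties, moving the window by $m=o(L)$ steps replaces $(3+o(1))m$ tree edges on average, uniformly over all sample spaces and distributions. Using this, we prove that the false alarm time is asymptotically exponential with an explicit distribution-free mean. This holds for average run lengths from $L^{1+\eta}$ to $\exp(L^c)$, for a small absolute $c>0$, when candidate change-points stay a fixed fraction away from the ends of the window and degrees of nearly linear size are very unlikely. A randomized version of the dissimilarity needs neither the degree condition nor the absence of ties. For a union of $k$ successive spanning trees, the same formula is asymptotically conservative by a factor of at most $3/2$.
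\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} procedure that monitors a stream of images, networks or long vectors has to be given an alarm threshold before much is known about the stream. The threshold is most useful when it can be read from a formula that does not involve the distribution of the data.

Let $\bY_1,\bY_2,\dots$ be independent observations in an arbitrary measurable space. Their distribution is $F$ until an unknown time and something else afterwards, and neither distribution is known. The data are accessed through a dissimilarity $\rho$ between pairs of observations. False alarms of a stopping rule $T$ are measured by the average run length (ARL) $\E_\infty(T)$, its expectation when there is no change. Our aim is a graph-based stopping rule whose ARL has a closed form that does not depend on $F$, on $\rho$ or on the dimension.

\subsection{Related Works}

Graph-based testing began with the minimum spanning tree (MST) \cite{FR}, and was brought to offline change-point analysis in \cite{CZ}. The weighted edge-count statistic of \cite{CCS} has an offline scan whose limit is distribution-free \cite{CC19}. Exact offline inference has recently been obtained from the shortest Hamiltonian path \cite{SHP}. In the offline problem there is one graph, and one may condition on it.

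In the sequential problem the graph changes with every observation, and the ARL depends on how fast it changes. Chen \cite{Chen19} analyzed these dynamics for the nearest neighbor graph. Chu and Chen \cite{CC22}, whose work is our starting point, treated the weighted, generalized and max-type statistics on that graph and left other graphs for future work. Both papers assume bounded in-degrees and approximate the ARL by that of a limiting Gaussian field, using \cite{SV}. Their formulas contain counts of mutual and shared neighbors, which depend on the data and must be estimated.

Other approaches give different guarantees. Conformal martingales provide distribution-free lower bounds on the ARL in finite samples \cite{Vovk,BR}. The limiting run length distribution of kernel and distance monitors is found in \cite{BHT}; it depends on the data distribution and is calibrated by simulation.

The difficulty with the MST is that a new observation can remove an edge far away from it. In Euclidean space this is controlled by percolation estimates on distinct large clusters \cite{KL,CS}, in the tradition of \cite{AKN}. The stability of the MST under perturbation has also been studied in particular models \cite{IP,CR}. We need a sharp first-order estimate that uses no geometry.

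\subsection{Our contributions}

We prove three results, all for independent and identically distributed (i.i.d.) observations.
\begin{itemize}
\item For every symmetric dissimilarity without ties, the sliding-window MST replaces asymptotically three edges per step on average, over any $o(L)$ steps, with an absolute error bound (Theorem \ref{thm:turn}).
\item Under a weak bound on degrees, the weighted edge-count rule on the MST has an asymptotically exponential false alarm time with the distribution-free mean \eqref{eq:A}. Here the scan avoids the ends of the window, and the threshold lies between a multiple of $\sqrt{\log L}$ and a small power of $L$. For a union of $k$ spanning trees the mean is determined within a factor $3/2$ (Theorem \ref{thm:arl}). These statements concern the stopping rule itself rather than a limiting field.
\item With a randomized dissimilarity, the same conclusions hold uniformly over all distributions and symmetric dissimilarities, including discrete data and data with hubs (Theorem \ref{thm:all}).
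\end{itemize}

Section \ref{sec:test} defines the stopping rule and describes the dynamics of the tree. Section \ref{sec:arl} gives the run length results, and Section \ref{sec:conc} concludes. The proofs are in the appendices.

\section{The Test on the Spanning Tree}\label{sec:test}

\subsection{Notation}

From now on the $\bY_i$ are i.i.d. with distribution $F$. The dissimilarity $\rho$ is measurable and symmetric. Only the order of its values matters, so it may take values in $\mathbb R$ or in a lexicographically ordered $\mathbb R^p$. Except in Theorem \ref{thm:all}, we assume that there are \emph{no ties}: $\rho(y,\bY_1)$ has no atoms for $F$-almost every $y$. No triangle inequality is needed.

We identify observations with their indices. For a finite set $S$, let $\cT(S)$ be its MST. For a fixed $k\ge1$, let $G(S)$ be the $k$-MST. This is the union of $k$ forests, each being the minimum spanning forest of the pairs not used by the earlier ones. Thus $G=\cT$ when $k=1$. Graphs are identified with their edge sets.

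\begin{lemma}\label{lem:basic}
If $S\subset S'$, every edge of $G(S')$ with both ends in $S$ belongs to $G(S)$. Moreover, $k|S|-2k^2\le |G(S)|\le k|S|$.
\end{lemma}

We call the first property \emph{heredity}.

\subsection{The method based on the weighted edge-count test}

At time $n$ the window is $J_n=\{n-L+1,\dots,n\}$. Write $G=G(J_n)$ and let $d_i$ be its degrees. A candidate change-point $t$ splits the window into an earlier group of size $L_1=L-n+t$ and a later group of size $L_2=n-t$. Let $R_1$ and $R_2$ count the edges within these groups. As in \cite{CCS,CC19}, put
\[
R_w=\frac{(L_2-1)R_1+(L_1-1)R_2}{L-2},\qquad W(t,n)=\frac{R_w-\mu_w}{\sigma_w},
\]
where the permutation mean and variance are
\begin{align*}
\mu_w&=|G|\frac{(L_1-1)(L_2-1)}{(L-1)(L-2)},\\
\sigma_w^2&=\frac{L_1L_2(L_1-1)(L_2-1)}{L(L-1)(L-2)(L-3)}\left(|G|-\frac{\sum_i d_i^2}{L-2}+\frac{2|G|^2}{(L-1)(L-2)}\right).
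\end{align*}
Set $W=0$ if $\sigma_w=0$. With $N_0\ge L$ historical observations, the stopping rule is
\[
T(b)=\inf\Big\{n-N_0:\ n>N_0,\ \max_{n-n_1\le t\le n-n_0}W(t,n)>b\Big\}.
\]
This is the weighted rule of \cite{CC22} with the $k$-MST in place of the nearest neighbor graph. For the Euclidean MST in fixed dimension, the underlying two-sample test is consistent against every pair of distinct densities \cite{HP,CCS}.

\subsection{Dynamics of the tree}

\begin{theorem}\label{thm:turn}
There is an absolute constant $C$ such that, for every $F$, every symmetric $\rho$ without ties, all $n\ge L$ and $1\le m\le L/3$,
\[
3m-\frac{Cm}{\log(L/m)}\ \le\ \E\,\big|\cT(J_n)\setminus\cT(J_{n+m})\big|\ \le\ 3m .
\]
\end{theorem}

A counting argument suggests the constant. A departing observation takes two edges with it on average. An arriving one brings two and therefore displaces one. Counting does not exclude, however, that the displaced edges are fragile ones which the departures have only just restored. We show that this would force long chains of cut vertices, and that such chains are unlikely in every sample space. The proof is in Appendix \ref{app:turn}.

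\section{Average run length}\label{sec:arl}

\subsection{Asymptotic results}

Fix $k\ge1$, $\eta>0$ and $0<x_0<x_1<1$. Let $L\to\infty$ with $n_0/L\to x_0$ and $n_1/L\to x_1$. The sample space, $F$ and $\rho$ may all depend on $L$. Put $g(x)=1/\{x(1-x)\}$ and
\begin{equation}\label{eq:A}
A_L(b)=\frac{L\sqrt{2\pi}\,e^{b^2/2}}{b^3\,I},\qquad
I=\int_{x_0}^{x_1}g(g-1)\,dx=\left[\frac{2x-1}{x(1-x)}+\log\frac{x}{1-x}\right]_{x_0}^{x_1}.
\end{equation}
Below, $\kappa$ is a sufficiently large absolute constant.

\begin{condition}\label{cond}
With probability at least $1-e^{-b^2}$, the maximum degree of $G(J)$ is at most $Lb^{-\kappa}$ for every integer interval $J\subset\{1,\dots,2L\}$ with $|J|\ge L/2$.
\end{condition}

When the ARL is polynomial in $L$, this allows degrees as large as $L$ divided by a power of $\log L$.

\begin{theorem}\label{thm:arl}
In the setting above, suppose that there are no ties, that $\sqrt{\eta\log L}\le b\le L^{1/(4\kappa)}$, and that Condition \ref{cond} holds. Then $T(b)/\E_\infty(T(b))$ converges in distribution to the standard exponential law. For the MST ($k=1$),
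\[
\frac{\E_\infty(T(b))}{A_L(b)}\longrightarrow1 .
\]
For any fixed $k$, all limit points of this ratio lie in $[1,3/2]$.
\end{theorem}

The two factors in $I$ are the rates at which $W$ decorrelates in $t$ and in $n$. Moving $t$ gives the rate $g$. Moving $n$ gives $g-2$ from the change of labels, and Theorem \ref{thm:turn} adds exactly $1$ from the change of the tree. In \cite{CC22} the corresponding rate is $g-1$ minus a term that depends on mutual neighbors.

The proof is in Appendix \ref{app:arl}. On a stretch of about $Lb^{-3/2}$ steps, we compare the statistics with a conditionally Gaussian field, with small \emph{relative} error in the tail. Alarms in different stretches are then separated by resampling a short piece of the window.

\subsection{Checking the degree condition}

Some condition on degrees is needed. If $\rho(y,y')=y+y'$ on $(0,1)$, the MST is a star, $\sigma_w=0$, and the rule never stops.

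\begin{proposition}\label{prop:deg}
Let $k=1$ and $b\le L^{1/(4\kappa)}$. Condition \ref{cond} holds for large $L$ in each of the following cases.
\begin{enumerate}
\item $\rho$ is the Euclidean distance in dimension $d\le(\log L)/3$.
\item As in Condition 1 of \cite{CC22}, the in-degrees of the nearest neighbor graph are almost surely at most a fixed constant, for every sample size.
\end{enumerate}
\end{proposition}

\subsection{Removing the degree condition}

Give each observation an independent uniform mark $\zeta_i$ on a circle of circumference one, and write $|\zeta_i-\zeta_j|$ for the distance on the circle. Order the pairs lexicographically by
\begin{equation}\label{eq:mask}
\Big(\mathbf 1\{|\zeta_i-\zeta_j|>b^{-\kappa}/16\},\ \ \rho(\bY_i,\bY_j),\ \ |\zeta_i-\zeta_j|\Big).
\end{equation}
Each observation then looks for similar ones first within a random fraction $b^{-\kappa}/8$ of the window. Let $T^\circ(b)$ be the resulting stopping rule.

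\begin{theorem}\label{thm:all}
Let $n_0/L\to x_0$, $n_1/L\to x_1$ and $L^{1+\eta}\le\gamma\le\exp(L^{1/(4\kappa)})$, and let $b\ge2$ solve $A_L(b)=\gamma$. For $k=1$, uniformly over all sample spaces, distributions $F$ and measurable symmetric dissimilarities $\rho$,
\[
\frac{\E_\infty(T^\circ(b))}{\gamma}\to1,\qquad \sup_{y\ge0}\big|\Pp_\infty(T^\circ(b)>y\gamma)-e^{-y}\big|\to0 .
\]
For any fixed $k$, uniformly in the same sense, $1-o(1)\le\E_\infty(T^\circ(b))/\gamma\le3/2+o(1)$.
\end{theorem}

Proposition \ref{prop:deg} and Theorem \ref{thm:all} are proved in Appendix \ref{app:deg}.

\section{Conclusion}\label{sec:conc}

For i.i.d. data without ties, the MST changes at the same first-order rate in every sample space. In the regime of Theorem \ref{thm:arl}, the weighted edge-count rule can therefore be calibrated without estimating anything. Such stability cannot be taken for granted for other graphs. On the real line, one step changes about a third of the minimum distance pairing on average, namely the pairs between the departing and the arriving point.

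The run length results are asymptotic. We have not optimized $\kappa$ or assessed finite-sample accuracy, and we have not studied the effect of \eqref{eq:mask} on power. The exact constant for $k\ge2$, and the generalized and max-type statistics on the MST, remain open.

\appendices

\section{Dynamics of the tree}\label{app:turn}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
Let $\cR_j(S)$ be the set of pairs not used by the first $j-1$ forests. A pair of $\cR_j(S)$ lies in $\cR_{j+1}(S)$ exactly when its ends are joined by a path of shorter pairs of $\cR_j(S)$. By induction $\cR_j(S)\subset\cR_j(S')$, and the case $j=k+1$ is heredity.

Suppose that $\cR_j(S)$, $j\le k$, induces $c$ components on a set $V\subset S$. Choose one vertex from each. All pairs of chosen vertices lie in the first $j-1$ forests, so $\binom c2\le(j-1)(c-1)$. Hence
\begin{equation}\label{eq:comp}
c\le2k .
\end{equation}
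Taking $V=S$ shows that each forest has at least $|S|-2k$ edges.
\end{proof}

Let $H_\ell(S)$ be the graph of pairs in $S$ with dissimilarity less than $\ell$. Its components are those of the forest formed by the edges of $\cT(S)$ shorter than $\ell$. A pair $e$ belongs to $\cT(S)$ exactly when its ends lie in different components of $H_{\rho(e)}(S)$. Call such an edge \emph{$K$-heavy} if both components have at least $K$ vertices. In this appendix, $C$ denotes absolute constants.

\begin{lemma}\label{lem:heavy}
For an integer $h\ge1$ put $q=\lceil e^{9h}\rceil$, $R=hq$ and $K=R^2$. For every $n$, the expected number of $K$-heavy edges of $\cT(\{1,\dots,n-1\})$ that are absent from $\cT(\{1,\dots,n\})$ is at most $C/h$.
\end{lemma}

\begin{proof}
We may assume $n\ge2K$. Let $S=\{1,\dots,n\}$ and $\cT=\cT(S)$. Let $N(z)$ count the $K$-heavy edges of $\cT(S-z)$ that are not in $\cT$. By exchangeability it suffices to show $\E\sum_zN(z)\le Cn/h$.

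\emph{Step 1: reduction to bottlenecks.} The components of $\cT-z$ are the \emph{branches} at $z$. A branch is \emph{big} if it has at least $R$ vertices, and \emph{small} otherwise. Let $\beta(z)$ be the number of big branches and $w(z)$ the total size of the small ones. Call $z$ a \emph{bottleneck} if $\beta(z)=2$ and there is a level $\ell_z$ such that
\begin{itemize}
\item[(B1)] no path in $H_{\ell_z}(S-z)$ joins the two big branches;
\item[(B2)] the component of $z$ in $H_{\ell_z}(S)$ has at least $R$ vertices in each big branch.
\end{itemize}
We claim that
\begin{equation}\label{eq:Nz}
N(z)\le2(\beta(z)-2)_++3w(z)/K+\mathbf 1\{z\text{ is a bottleneck}\}.
\end{equation}
By heredity, $\cT(S-z)$ consists of the branches and some new edges. Add the new edges in increasing order, so that branches merge into blocks. Just before a new edge $e$ is added, every component of $H_{\rho(e)}(S-z)$ lies in one block. Call a block large if it contains a big branch or has at least $K$ vertices. A heavy edge merges two large blocks. The minimal large blocks are disjoint, so there are at most $\beta+\lfloor w/K\rfloor$ of them. Hence $N(z)\le(\beta+\lfloor w/K\rfloor-1)_+$.

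This gives \eqref{eq:Nz} except when $w<K/2$, $\beta=2$ and $N(z)=1$. In that case let $e$ be the new heavy edge and take $\ell_z=\rho(e)$. The two blocks it merges contain one big branch each, which gives (B1). Each of its two components has more than $K/2\ge R$ vertices in the corresponding big branch. Since $e\notin\cT$, the components are joined through $z$ in $H_{\ell_z}(S)$. This gives (B2).

\emph{Step 2: deterministic counting.} Suppose that $v$ lies in a small branch at both $z$ and $z'$. Then one of $z,z'$ is on the tree path from $v$ to the other, since otherwise these two branches would cover $S$. So for a given $v$, all such $z$ lie on one path starting at $v$, and there are at most $R$ of them. Thus $\sum_zw(z)\le nR$.

The edges of $\cT$ with at least $R$ vertices on each side form a subtree with at most $n/R$ leaves. A vertex with $\beta(z)\ge2$ has degree $\beta(z)$ in this subtree. Therefore $\sum_z(\beta(z)-2)_+\le n/R$, and the vertices with $\beta=2$ form at most $2n/R$ paths. The first two terms of \eqref{eq:Nz} thus sum to at most $5n/R$.

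Put $r=2q+4$. Along each of these paths, divide the bottlenecks into consecutive groups of $r$, leaving fewer than $r$ over. The \emph{span} of a group is the path from its first to its last member, together with the small branches at the vertices of that path. Spans are disjoint. Call a group \emph{short} if its span has fewer than $R$ vertices. At most $3nr/R\le Cn/h$ bottlenecks lie outside short groups.

Take a short group, and let $xy$ be the longest edge on its path. Name the ends so that at least $q+2$ members are on the side of $x$. For each member $z$, (B2) shows that its component in $H_{\ell_z}(S)$ leaves the span in both directions. Hence $\rho(x,y)<\ell_z$, and (B1) also holds at level $\rho(x,y)$.

In $H_{\rho(x,y)}(S)$, the component of $x$ contains all members on the side of $x$ and no vertex on the side of $y$. By (B1), a path from $x$ to one of these members must visit all the earlier ones. A path from $x$ that leaves the span must visit the last one. Consequently $(x,y)$ is a \emph{thin pair}, in the following sense: in $H_{\rho(x,y)}(S-y)$, the sets of vertices at graph distance $1,\dots,q+1$ from $x$ are nonempty and have total size less than $R$. We call these sets layers. Different short groups give different thin pairs.

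\emph{Step 3: thin pairs are rare.} In a thin pair, $y$ is the $j$th nearest neighbor of $x$ for some $j\le R$. Fix $x$ and $j$, and condition on $x$ and its $j$ nearest neighbors. This fixes the level and the first layer. Reveal the other layers in turn. At each stage the unrevealed points are conditionally i.i.d., so the size $Z$ of the next layer is binomial. While the total is below $R$, the number of trials is at least $n-R-2\ge8h$.

Let $\theta=e^{-8h}/(2h)$. If the conditional mean of $Z$ is at least $4h$, then $\E e^{-\theta Z}\le e^{-2h\theta}$. Otherwise $\Pp(Z=0)\ge e^{-8h}=2h\theta$. In both cases, conditionally on the past,
\[
\E\big(e^{-\theta Z}\mathbf 1\{Z>0\}\big)\le e^{-2h\theta}.
\]
Applying this to layers $2,\dots,q+1$, the pair is thin with probability at most $e^{\theta R-2h\theta q}\le\exp(-e^h/2)$. The expected number of bottlenecks in short groups is therefore at most $rnR\exp(-e^h/2)\le Cn/h$.
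\end{proof}

For disjoint index sets $S$ and $A$, let $\cD_A=\cT(S)\setminus\cT(S\cup A)$ be the set of edges displaced by $A$.

\begin{lemma}\label{lem:both}
If $S,A,B$ are disjoint and $|A|,|B|\le m\le|S|/2$, then
\[
\E|\cD_B|=\frac{(|S|-1)|B|}{|S|+|B|},\qquad \E|\cD_A\cap\cD_B|\le\frac{Cm}{\log(|S|/m)} .
\]
\end{lemma}

\begin{proof}
A given pair among $n$ observations is an MST edge with probability $2/n$. With heredity this gives the first formula.

Take $h$ and $K$ as in Lemma \ref{lem:heavy}, and insert the points of $A$ one at a time. A heavy edge stays heavy as long as it survives. So the expected number of heavy edges in $\cD_A$ is at most $Cm/h$.

Every other edge $e\in\cT(S)$ has an end whose component $V_e$ in $H_{\rho(e)}(S)$ has fewer than $K$ vertices. For $e$ to be displaced, a new point must be closer than $\rho(e)$ to some $v\in V_e$. That point is then closer to $v$ than the $K$th nearest neighbor of $v$ in $S$. Let $M_v$ be the $F$-measure of this ball, with $M_v=1$ if $K\ge|S|$. Otherwise $M_v$ is the $K$th smallest of $|S|-1$ uniform variables. In either case $\E M_v^2\le2K^2/|S|^2$. The sets $V_e$ containing a given $v$ are strictly nested, so there are at most $K$ of them. As $A$ and $B$ are independent given $S$, these edges contribute at most
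\[
\E\sum_e\Big(m\sum_{v\in V_e}M_v\Big)^2\le m^2K^2\sum_v\E M_v^2\le\frac{2m^2K^4}{|S|}\le\frac{Cm^2e^{80h}}{|S|} .
\]
Choose $h=\lfloor\log(|S|/m)/100\rfloor$. If this is zero, the bound $\E|\cD_B|\le m$ suffices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:turn}]
Write $J_n=A\cup S$ and $J_{n+m}=S\cup B$ with $|A|=|B|=m$. By heredity, the lost edges are those of $\cT(J_n)$ that touch $A$, together with $\cD_B\setminus\cD_A$. The first set has expected size $2m-m(m+1)/L$. The total expectation is therefore $3m-2m(m+1)/L-\E|\cD_A\cap\cD_B|$, and Lemma \ref{lem:both} applies.
\end{proof}

\section{Proof of Theorem \ref{thm:arl}}\label{app:arl}

Put $\Delta=Lb^{-\kappa}\ge L^{3/4}$. Finitely many errors of the form $b^{a}\sqrt{\Delta/L}$ occur below, each with an absolute exponent $a$. We choose $\kappa$ so large that all of them are $O(b^{-30})$. Constants $c,C>0$ and implied constants may depend on fixed parameters, but not on $L$, $F$ or $\rho$. Write $\bar\Phi$ for the standard normal tail.

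An event is \emph{negligible} if its probability is $O(\exp(-b^2/2-c\sqrt b))$. A union of $b^{O(1)}$ such events is negligible. So is the event excluded in Condition \ref{cond}. Since $b^2\ge\eta\log L$, a union of $L^{O(1)}$ events of probability $L^{O(1)}e^{-cb^4}$ is also negligible. Whenever we condition on graphs, we work on the event that these graphs have degrees at most $\Delta$; the complement lies in the event excluded by Condition \ref{cond}.

\subsection{Quadratic forms in independent variables}

Let $u_1,\dots,u_N$ be i.i.d., with $N\le2L$. For a function $f$, we also write $f$ for the vector $(f(u_i))$. In this subsection $f,f'$ are centered and bounded by a constant. A matrix $A$ is \emph{admissible} if it is the adjacency matrix of a union of $k$ forests with maximum degree at most $\Delta$; its number of edges is $|A|$. Orienting each forest toward its roots shows that $\|A\|_{\rm op}\le2k\sqrt\Delta$. A fixed vector $\alpha$ is admissible if $|\alpha|_\infty\le b^3\sqrt\Delta$ and $|\alpha|_2\le b^3\sqrt L$.

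\begin{lemma}\label{lem:mom}
Let $A,A',\alpha,\alpha'$ be admissible and let $\chi$ be a bounded function. Each of the following holds with probability at least $1-e^{-b^4}$:
\begin{enumerate}
\item[(a)] $|Af|_\infty\le Cb^2\sqrt\Delta$ and $|Af|_2\le Cb^2\sqrt{|A|}$;
\item[(b)] $|f^\top Af'|\le Cb^6\big(\sqrt{|A|\,\E f(u_1)^2}+\sqrt\Delta\big)$;
\item[(c)] $|Q-\E Q|\le Cb^8\sqrt{\Delta L}$, where $Q=\sum_i\chi(u_i)(Af+\alpha)_i(A'f'+\alpha')_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Markov's inequality it suffices to bound $L^p$ norms for $p$ of order $b^4$. Hoeffding's inequality gives $\|(Af)_i\|_p\le C\sqrt{pd_i}$. Since $N^{1/p}=O(1)$, (a) follows.

For (b), the decoupling inequality \cite{dlP} lets us evaluate $f$ on an independent copy of $(u_i)$, at the cost of an absolute factor in the $L^p$ norm. Given $f'$, Bernstein's inequality bounds the norm by $C\{(p\,\E f^2)^{1/2}|Af'|_2+p|Af'|_\infty\}$. Now use (a).

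For (c), let $\nabla_jQ$ be the change in $Q$ when $u_j$ is resampled. By \cite[Theorem 2]{BBLM},
\[
\|Q-\E Q\|_p\le C\sqrt p\,\Big\|\Big(\sum_j(\nabla_jQ)^2\Big)^{1/2}\Big\|_p .
\]
Put $y=Af+\alpha$ and $y'=A'f'+\alpha'$. With products of vectors taken coordinatewise,
\[
|\nabla_jQ|\le C\big(|y_jy_j'|+|(A(\chi y'))_j|+|(A'(\chi y))_j|+d_j\big).
\]
The sum of squares is at most $C(|y|_\infty^2|y'|_2^2+\Delta|y'|_2^2+\Delta|y|_2^2+\Delta L)$. The moment bounds behind (a) finish the proof.
\end{proof}

The next lemma combines Stein's method with Gaussian interpolation and a smoothed maximum, as in \cite{CCK}. For relative error bounds for sums of independent vectors, see \cite{KMB}.

\begin{lemma}\label{lem:gauss}
Let $X=(X_a)$ have at most $b^{41}$ coordinates. Suppose that each is a sum of a bounded number of terms $L^{-1/2}f^\top Af'$ and $L^{-1/2}\alpha^\top f$, with $A$ and $\alpha$ admissible. Let $Z$ be centered Gaussian with the covariance of $X$. Then, uniformly in $y,y_1,y_2$,
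\begin{align*}
\Pp(\max X_a>y)&\le(1+o(1))\Pp(\max Z_a>y-2b^{-2})+O(e^{-b^3}),\\
\Pp(\max X_a>y)&\ge(1-o(1))\Pp(\max Z_a>y+2b^{-2})-O(e^{-b^3}),\\
\Pp(X_1>y_1,X_2>y_2)&\le2\Pp(Z_1>y_1-2b^{-2},Z_2>y_2-2b^{-2})+O(e^{-b^3}).
\end{align*}
\end{lemma}

\begin{proof}
Let $\psi_y(x)=1-\{1+\sum_ae^{b^6(x_a-y)}\}^{-1}$. It is within $O(e^{-b^3})$ of $1$ when $\max x_a>y+b^{-2}$, and of $0$ when $\max x_a\le y-b^{-2}$. Let $\psi$ be such a function, or a product of two such functions of single coordinates. Every partial derivative of $\psi$ of order $j\le3$ is at most $Cb^{6j}\psi$ in absolute value. It suffices to prove $\E\psi(X)=(1+o(1))\E\psi(Z)+O(e^{-b^3})$.

Write $\nabla_iH=H(u)-H(u^{(i)})$, where $u^{(i)}$ has $u_i$ replaced by an independent copy $u_i'$. Let $\hat X$ be $X$ with its quadratic terms halved. Then $\sum_i\E(\nabla_i\hat X\mid u)=X$, so by exchangeability
\begin{equation}\label{eq:stein}
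\E(X_aH)=\tfrac12\sum_i\E(\nabla_i\hat X_a\,\nabla_iH).
\end{equation}
In particular $\Gamma_{aa'}=\frac12\sum_i\nabla_i\hat X_a\nabla_iX_{a'}$ has mean $\Sigma_{aa'}=\Cov(X_a,X_{a'})$. Also
\[
\nabla_i(f^\top Af')=\{f(u_i)-f(u_i')\}(Af')_i+\{f'(u_i)-f'(u_i')\}(Af)_i .
\]
Apply Lemma \ref{lem:mom} to the i.i.d. pairs $(u_i,u_i')$. Outside an event of probability $O(e^{-b^4/2})$, for all $a,a',i$,
\[
|\Gamma_{aa'}-\Sigma_{aa'}|\le Cb^8\sqrt{\Delta/L},\qquad|\nabla_iX_a|\le Cb^3\sqrt{\Delta/L},\qquad\sum_i(\nabla_iX_a)^2\le Cb^6,
\]
and the last two bounds also hold for $\hat X$.

Take $Z$ independent of $(u,u')$, and put $Z_\theta=\sqrt\theta X+\sqrt{1-\theta}Z$. By \eqref{eq:stein}, Taylor's formula and Gaussian integration by parts,
\[
\frac{d}{d\theta}\E\psi(Z_\theta)=\frac12\sum_{a,a'}\E\big\{(\Gamma_{aa'}-\Sigma_{aa'})\partial_{aa'}\psi(Z_\theta)\big\}+\text{remainder}.
\]
The remainder is the expectation of a sum of products $\nabla_i\hat X_a\nabla_iX_{a'}\nabla_iX_{a''}$, multiplied by third derivatives at intermediate points and by bounded coefficients. On the good event, $\psi$ at these points is at most $2\psi(Z_\theta)$, by the bound on its first derivatives. On the bad event all terms are $L^{O(1)}$. Hence, for an absolute $a_0$,
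\[
\Big|\frac{d}{d\theta}\E\psi(Z_\theta)\Big|\le Cb^{a_0}\sqrt{\Delta/L}\;\E\psi(Z_\theta)+O(e^{-b^3}).
\]
Gronwall's inequality completes the proof.
\end{proof}

\subsection{Continuity in the window and the split}

A \emph{configuration} is a pair $(J,J^{(2)})$. Here $J\subset\{1,\dots,2L\}$ is an interval with $|J|\ge0.9L$, and $J^{(2)}\subset J$ is a union of at most two intervals with $x=|J^{(2)}|/|J|\in[x_0/2,(1+x_1)/2]$. Its labels are
\begin{equation}\label{eq:labels}
\eps_i=-\sqrt{(1-x)/x}\ \text{ on }J^{(2)},\qquad\eps_i=\sqrt{x/(1-x)}\ \text{ on }J\setminus J^{(2)},
\end{equation}
and zero outside $J$. They sum to zero. Its statistic is $U=(kL)^{-1/2}\sum_{ij\in G(J)}\eps_i\eps_j$. For the configuration defined by $(t,n)$, the sum equals $\{xR_1+(1-x)R_2\}/\{x(1-x)\}-|G|$. So when degrees are at most $\Delta$,
\begin{equation}\label{eq:WU}
W(t,n)=(1+O(\Delta/L))\,U+O(L^{-1/2}).
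\end{equation}

\begin{lemma}\label{lem:mod}
Outside a negligible event, both of the following hold.
\begin{enumerate}
\item[(a)] For all intervals $J\subset J'\subset\{1,\dots,2L\}$ with $|J|\ge L/2$,
$|G(J)\setminus G(J')|\le k|J'\setminus J|+O(Lb^{-30})$.
\item[(b)] Any two configurations whose corresponding sets differ in $O(Lb^{-20})$ indices satisfy $|U-U'|=O(b^{-4})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use backwards analysis \cite{Seidel}. Shrink $J'$ to $J$ by deleting $m=|J'\setminus J|$ end points in turn. Given the deleted observations and the unordered remaining ones, the next deleted point is uniform among the latter. Its degree has conditional mean $2k+O(1/L)$, by Lemma \ref{lem:basic}. Until a degree exceeds $\Delta$, it is at most $\Delta$ and has conditional variance at most $2k\Delta$. By the martingale Bernstein inequality \cite{Freedman}, the deleted degrees sum to $2km+O(b^4\sqrt{\Delta L})$, except with probability $O(e^{-cb^4})$. By heredity, a deletion removes only the edges at the deleted point. Since $|G(J')|-|G(J)|=km+O(1)$, the number of edges created is $km+O(b^4\sqrt{\Delta L})$. These include all of $G(J)\setminus G(J')$.

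(b) Let the configurations have windows $J,J'$ and labels $\eps,\eps'$. Let $A$ be the adjacency matrix of $G(J\cup J')$. By heredity,
\[
\sqrt{kL}\,(U-U')=\tfrac12(\eps-\eps')^\top A(\eps+\eps')+\sum_{G(J)\setminus G(J\cup J')}\eps_i\eps_j-\sum_{G(J')\setminus G(J\cup J')}\eps'_i\eps'_j .
\]
For the first term, condition on the unordered observations in $J\cup J'$. The pairs $(\eps_i,\eps_i')$ take at most eight values and are assigned by a uniform permutation. This is an i.i.d. assignment from their empirical law, conditioned on an event of probability at least $(2L+1)^{-8}$. Both factors are centered, and $\eps-\eps'$ has mean square $O(b^{-20})$. Lemma \ref{lem:mom}(b) bounds the term by $O(b^{-4}\sqrt L)$, except with probability $L^{O(1)}e^{-b^4}$.

For the second term, condition on the unordered observations in $J$ and on those in $J'\setminus J$. By (a) there are $O(Lb^{-20})$ edges, and the same argument applies. The third term is symmetric to the second. There are $L^{O(1)}$ pairs of configurations.
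\end{proof}

\subsection{A conditionally Gaussian approximation}

Let $\delta=m/L$, where $m$ is an integer and $\delta b^{3/2}$ tends to a positive constant. Give the first $L+m$ observations, in order, the order statistics of $L+m$ independent uniform variables on $[0,1+\delta]$ as arrival times. After random relabeling, the pairs $(\bY_i,u_i)$ are i.i.d. with independent components.

A \emph{label function} $\eps$ is the continuous analogue of \eqref{eq:labels}. It is supported on a window $(v,v+1]$ with $0\le v\le\delta$, and takes its negative value on at most two intervals of total length $x\in[x_0-o(1),x_1+o(1)]$. Inner products and norms of functions now refer to Lebesgue measure, so $\int\eps=0$ and $\|\eps\|=1$. We say that $\eps$ \emph{represents} a configuration if the end points of the latter's intervals, divided by $L$, are within $O(b^{-20})$ of those of $\eps$.

Let $G_v$ be the graph on the observations arriving in $(v,v+1]$, and $G_*$ the graph on all $L+m$ observations. Their adjacency matrices are $A_v$ and $A_*$. The interval $(\delta,1]$, common to all windows, is the \emph{core}. A core edge has both ends arriving there. Write $\eps=\eps^\circ+f$, where $\eps^\circ$ is the orthogonal projection of $\eps$ onto the mean zero functions supported on the core. Then $f$ is bounded, is supported on the window, and has $\int f=0$ and $\|f\|^2=O(\delta)$. Define
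\[
X_\eps=(kL)^{-1/2}\big\{\tfrac12(\eps^\circ)^\top A_v\eps^\circ+(\eps^\circ)^\top A_*f\big\}.
\]
Let $\cG$ be generated by the relabeled observations, the set of those arriving in the core, and the arrival times outside the core. All the graphs and all vectors $f$ are $\cG$-measurable, because $f$ is constant on the core. Given $\cG$, the core times are i.i.d. uniform.

\begin{lemma}\label{lem:proxy}
For any family of at most $b^{41}$ label functions, the following hold outside a negligible event.
\begin{enumerate}
\item[(a)] If $\eps$ represents a configuration and $\max(U,X_\eps)>b-2/b$, then $|U-X_\eps|\le2b^{-5/4}$.
\item[(b)] Given $\cG$, Lemma \ref{lem:gauss} applies to $(X_\eps)$. Moreover $\Var(X_\eps\mid\cG)=1+O(\delta^2)$ and
\begin{equation}\label{eq:incr}
\Var(X_\eps-X_{\eps'}\mid\cG)=(1+O(\delta))\Big\{2-2\ip\eps{\eps'}^2+\frac{N_{vv'}}{kL}\Big\}+O(\delta\|\eps-\eps'\|^2+b^{-30}),
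\end{equation}
where $N_{vv'}$ counts the core edges in exactly one of $G_v$ and $G_{v'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $\tilde U=(kL)^{-1/2}\frac12\eps^\top A_v\eps$. Except with probability $O(e^{-cb^4})$, the $i$th arrival time is within $b^2/\sqrt L$ of $i/L$ for every $i$. Consider the random configuration that $\eps$ cuts out through the arrival times. On its window its labels are $(1+\lambda_1)\eps(u_i)+\lambda_2$, with $\lambda_1,\lambda_2=O(b^2/\sqrt L)$.

Condition on the observations and on which of them arrive in the window. Their times are then i.i.d. uniform on the window. Lemma \ref{lem:mom}(b) and Hoeffding's inequality give $\tilde U=O(b^6)$ and $\sum_id_i\eps(u_i)=O(b^2\sqrt{\Delta L})$. So the statistic of the random configuration is $\tilde U+O(b^{-30})$. By Lemma \ref{lem:mod}(b), $U=\tilde U+O(b^{-4})$ for every configuration represented by $\eps$.

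Keep this conditioning, and put $V=\tilde U-X_\eps$. Up to the factor $(kL)^{-1/2}$, an edge of $G_v\cap G_*$ contributes the kernel $f\otimes f$ to $V$. An edge of $G_v\setminus G_*$ contributes $f\otimes f+\eps^\circ\otimes f+f\otimes\eps^\circ$. There are $O(\delta L)$ edges of the second kind, by Lemma \ref{lem:mod}(a). Distinct edges are uncorrelated and $\ip{\eps^\circ}f=0$. Hence $X_\eps$ and $V$ are uncorrelated, with
\[
\Var V=O(\delta^2)=O(b^{-3}),\qquad\Var X_\eps\le|G_v|/(kL)=1+O(b^{-30}).
\]
The Gaussian counterparts of $X_\eps$ and $V$ are independent. By Chernoff's bound, the Gaussian probability that $|V|>b^{-5/4}/2$ and $\max(X_\eps,X_\eps+V)>b-4/b$ is $O(\exp(-b^2/2-c\sqrt b))$. Apply the last assertion of Lemma \ref{lem:gauss} to $(X_\eps,\pm V)$ and $(\tilde U,\pm V)$. The event that $|V|>b^{-5/4}$ and $\max(X_\eps,\tilde U)>b-3/b$ is thus negligible, which proves (a).

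(b) The vectors $A_*f$ are admissible by Lemma \ref{lem:mom}(a). Given the observations, Lemma \ref{lem:mom}(c) and $|G_*|=kL(1+\delta)+O(1)$ give
\[
\sum_{i\text{ in the core}}(A_*f)_i(A_*f')_i=2kL\frac{1-\delta}{1+\delta}\ip f{f'}+O(Lb^{-30}).
\]
By the bounded differences inequality, $G_*$ has $kL(1-\delta)^2/(1+\delta)+O(Lb^{-30})$ core edges. Conditioning also on window membership shows that $G_v$ has $kL(1-\delta)^2+O(Lb^{-30})$ core edges. Every core edge of $G_*$ belongs to every $G_v$. Let $B_{vv'}$ count the core edges of $(G_v\cap G_{v'})\setminus G_*$. Adding the covariances of the quadratic and linear parts gives
\[
\Cov(X_\eps,X_{\eps'}\mid\cG)=\frac{\ip\eps{\eps'}^2-\ip f{f'}^2}{1+\delta}+\frac{\ip{\eps^\circ}{\eps'^\circ}^2B_{vv'}}{kL(1-\delta)^2}+O(b^{-30}).
\]
Here $B_{vv}=kL(1-\delta)^2\delta/(1+\delta)+O(Lb^{-30})$, which gives the variance. For \eqref{eq:incr}, use $N_{vv'}=B_{vv}+B_{v'v'}-2B_{vv'}$ and
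\[
\|f\otimes f-f'\otimes f'\|^2\le C\delta\|\eps-\eps'\|^2,\qquad\|\eps^\circ\otimes\eps^\circ-\eps'^\circ\otimes\eps'^\circ\|^2\le C\|\eps-\eps'\|^2 .\qedhere
\]
\end{proof}

\subsection{The probability of an alarm in a short stretch}

Let $\mathcal A$ be the set of $a=(v,s)$ with $0\le v\le\delta$ and $x_a=1+v-s\in[n_0/L,n_1/L]$. Let $\eps_a$ be the label function that is positive on $(v,s]$ and negative on $(s,v+1]$. For two points put $D=|s-s'|+|v-v'|$. Direct integration gives
\begin{equation}\label{eq:local}
1-\ip{\eps_a}{\eps_{a'}}^2=g(x_a)|s-s'|+(g(x_a)-2)|v-v'|+O(D^2).
\end{equation}
Also, over all of $\mathcal A$, the left side and $\|\eps_a-\eps_{a'}\|^2$ lie between $cD$ and $CD$, and $\ip{\eps_a}{\eps_{a'}}\ge c$.

For fixed $\omega\in(0,1)$, let $\mathcal A_\omega$ be the points of $\mathcal A$ on the square lattice of mesh $\omega/b^2$. Let
\[
\nu(y)=2y^{-2}\exp\Big\{-2\sum_{j\ge1}j^{-1}\bar\Phi(y\sqrt j/2)\Big\},
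\]
which tends to $1$ as $y\to0$ \cite{Siegmund}. The following is a version of a classical calculation \cite{Pickands,SV}.

\begin{lemma}\label{lem:ext}
Let $Z$ be centered Gaussian on $\mathcal A_\omega$, with unit variances and correlations $r$ satisfying $1-r\ge cD$. Let $g_1,g_2$ be positive and continuous. Suppose that for each fixed $M$ and $\xi>0$, all but a fraction $o(1)$ of the points $a$ have the property that
\[
\big|1-r-g_1(x_a)|s-s'|-g_2(x_a)|v-v'|\big|\le\xi/b^2
\]
for every pair within $M$ lattice steps of $a$. Then, for $y=b+O(1/b)$,
\[
\Pp(\max Z_a>y)\sim\delta b^4\bar\Phi(y)\int_{x_0}^{x_1}g_1g_2\,\nu(\sqrt{2\omega g_1})\,\nu(\sqrt{2\omega g_2})\,dx .
\]
\end{lemma}

\begin{proof}
The probability equals $\bar\Phi(y)\sum_a\Pp(Z_a\text{ is the maximum}\mid Z_a>y)$. Given $Z_a=z>y$, a point $j$ steps away exceeds $Z_a$ with probability at most $\exp(-z^2(1-r)/4)\le e^{-c\omega j}$. So points more than $M$ steps away can be ignored as $M\to\infty$.

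Given $Z_a>y$ we have $Z_a=b+O_{\Pp}(1/b)$. The conditional means and covariances show that, near a typical $a$, the field $b(Z_{a'}-Z_a)$ converges to $S^{(1)}_i+S^{(2)}_j$. Here $S^{(1)},S^{(2)}$ are independent two-sided random walks, with steps $N(-\omega g_l,2\omega g_l)$, $l=1,2$, away from the origin. The sum is nonpositive everywhere exactly when both walks are. The Sparre Andersen--Spitzer identity $\Pp(S_j\le0\text{ for all }j\ge1)=\exp\{-\sum_j\Pp(S_j>0)/j\}$ shows that this has probability $\prod_l\omega g_l\nu(\sqrt{2\omega g_l})$. Sum over $a$. Boundary points form a vanishing fraction because $\delta b^2\to\infty$.
\end{proof}

\begin{lemma}\label{lem:strip}
Let $p_m$ be the probability that $\max_tW(t,n)>b$ for at least one of $m$ consecutive values of $n$. All limit points of $p_m/\{\delta b^4\bar\Phi(b)\}$ lie in $[2I/3,I]$. For $k=1$ the limit is $I$.
\end{lemma}

\begin{proof}
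Refine $\mathcal A_\omega$ to a lattice of mesh asymptotic to $b^{-20}$. Every pair $(t,n)$ in the stretch is represented by a point of the fine lattice, and conversely. Use \eqref{eq:WU} and Lemmas \ref{lem:proxy} and \ref{lem:gauss}. It remains to evaluate $\E\,\Pp(\max Z_a>y\mid\cG)$ on the fine lattice, for $y=b+o(1/b)$. Here $Z$ is conditionally Gaussian with unit variances and the conditional correlations $r$ of $(X_{\eps_a})$.

Let $S$ be the set of observations common to the windows at $v$ and $v'$. By heredity, the core edges of $G_v\setminus G_{v'}$ lie in $G(S)\setminus G_{v'}$. Lemma \ref{lem:mod}(a) therefore gives, outside a negligible event,
\begin{equation}\label{eq:N}
0\le N_{vv'}/(2kL)\le|v-v'|+O(b^{-30}).
\end{equation}
By \eqref{eq:incr}, $1-r\le CD$ on the fine lattice. Uniformly on $\mathcal A_\omega$,
\begin{equation}\label{eq:r}
1-r=1-\ip{\eps_a}{\eps_{a'}}^2+N_{vv'}/(2kL)+o(D).
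\end{equation}

\emph{Passing to $\mathcal A_\omega$.} Assign each fine point $a'$ to a nearest $a\in\mathcal A_\omega$. Let $M_a$ be the maximum of $b(Z_{a'}-rZ_a)$ over the points assigned to $a$. It is independent of $Z_a$. The bound $1-r\le CD$, Dudley's inequality and Gaussian concentration give $\Pp(M_a>z)\le C\exp\{-z^2/(C\omega)\}$. Hence the probability that $Z_a\le y-\omega^{1/4}/b$ while an assigned point exceeds $y$ is at most
\[
C\bar\Phi(b)\int_{\omega^{1/4}}^\infty e^{z-z^2/(C\omega)}\,dz+O(e^{-cb^4}).
\]
The integral is $o(\omega^2)$ as $\omega\to0$, and $|\mathcal A_\omega|\le C\delta b^4/\omega^2$. So we may work on $\mathcal A_\omega$ and let $\omega\to0$ at the end.

\emph{The case $k=1$.} Take $|v-v'|$ to be a fixed positive multiple of $b^{-2}$, and write the two windows as $A\cup S$ and $S\cup B$. Given the ordered arrival times these are fixed index sets, with $|A|,|B|\sim L|v-v'|$. By Lemma \ref{lem:both}, the ratio $|\cD_B\setminus\cD_A|/(L|v-v'|)$ has mean $1-o(1)$. It is always $O(b^2)$, and by Lemma \ref{lem:mod}(a) it is at most $1+o(1)$ outside a negligible event. Thus it tends to $1$ in probability. The same holds with $A$ and $B$ exchanged. By exchangeability within $S$, the expected fraction of these edges that are not core edges is $O(\delta)$. Therefore
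\[
N_{vv'}/(2L)=|v-v'|+o_{\Pp}(b^{-2}),
\]
uniformly in the location of the pair. By \eqref{eq:local} and \eqref{eq:r}, Lemma \ref{lem:ext} applies in probability with $g_1=g$ and $g_2=g-1$. Expectations can be taken because the conditional probability is at most $|\mathcal A_\omega|\bar\Phi(y)$. This gives the limit $I$.

\emph{General $k$.} For fixed $\xi\in(0,1)$ and large $L$, \eqref{eq:N} and \eqref{eq:r} imply
\[
\ip{\eps_a}{\eps_{a'}}^2e^{-|v-v'|-\xi D}\ \le\ r\ \le\ \xi+(1-\xi)\ip{\eps_a}{\eps_{a'}}^2
\]
on $\mathcal A_\omega$. Both bounds are correlation functions. Apply Slepian's inequality and Lemma \ref{lem:ext}, and let $\xi\to0$. The limit points lie between $\int g(g-2)\,dx$ and $I$. Since $g\ge4$, the former is at least $2I/3$.
\end{proof}

\subsection{Separated alarms and the exponential limit}

\begin{lemma}\label{lem:pair}
Let $E$ and $E'$ be the events that $U>b-1/b$ for two scanned pairs $(t,n)$ and $(t',n')$ with $n'-n\ge m$. Then $E\cap E'$ is negligible.
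\end{lemma}

\begin{proof}
Let $E''$ be the event $E'$ computed with $\bY_{n'-m+1},\dots,\bY_{n'}$ replaced by independent copies. The event $E$ is determined by $\bY_1,\dots,\bY_{n'-m}$. Conditioning on these observations and applying the Cauchy--Schwarz inequality gives
\[
\Pp(E\cap E')^2\le\Pp(E)\,\Pp(E'\cap E'').
\]
Lemmas \ref{lem:proxy} and \ref{lem:gauss} give $\Pp(E)=O(e^{-b^2/2})$.

Now list the $m$ copies first, followed by the window $J_{n'}$. This is an i.i.d. sequence of length $L+m$, and $E'$ and $E''$ concern two configurations in it. In the one for $E''$, the second group consists of the copies and of the retained observations after $t'$. The two label functions $\eps,\bar\eps$ agree on the core, and $\ip\eps{\bar\eps}=1-\delta(1-x)/x$. By Lemma \ref{lem:proxy}(b), the conditional variance of $(X_\eps+X_{\bar\eps})/2$ is at most $1-c\delta$. On $E'\cap E''$ this average exceeds $b-2/b$, outside a negligible event. By Lemma \ref{lem:gauss}, that has probability $O(\exp(-b^2/2-c\delta b^2))$. Finally, $\delta b^2$ has order $\sqrt b$.
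\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:arl}]
Divide the monitoring period into stretches of length $m=\lfloor Lb^{-3/2}\rfloor$. Let $E_j$ be the event that the threshold is exceeded in stretch $j$, and put $p=p_m$. The sequence $(E_j)$ is stationary. For some $j_0=O(b^{3/2})$, each $E_j$ is independent of the family $\{E_i:|i-j|>j_0\}$.

By \eqref{eq:WU} and Lemma \ref{lem:mod}(b), outside a negligible event an alarm in a stretch forces $U>b-1/b$ at one of $b^{O(1)}$ fixed pairs $(t,n)$ in that stretch. Lemma \ref{lem:pair} then shows that $E_i\cap E_j$ is negligible for $|i-j|\ge2$. For adjacent stretches, remove the first $\lceil\xi m\rceil$ steps of the second. Lemmas \ref{lem:strip} and \ref{lem:pair}, used with this smaller length, give $\Pp(E_1\cap E_2)\le2\xi p+o(p)$ for every fixed $\xi\in(0,1)$. Hence
\[
\sum_{j=1}^{j_0}\Pp(E_1\cap E_{1+j})=o(p),\qquad j_0\,p\to0 .
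\]
The Poisson approximation theorem of \cite{AGG} now gives, for $M=\lfloor y/p\rfloor$ and fixed $y>0$,
\[
\big|\Pp(T(b)>Mm)-e^{-Mp}\big|\le M(2j_0+1)p^2+2M\sum_{j=1}^{j_0}\Pp(E_1\cap E_{1+j})\to0 .
\]
So $pT(b)/m$ converges to the standard exponential law.

Blocks of $\lceil1/p\rceil$ stretches separated by $j_0$ stretches are independent. For large $L$, each contains an alarm with probability at least $1/2$. Thus $pT(b)/m$ has uniformly exponential tails, and $\E_\infty(T(b))\sim m/p$. Lemma \ref{lem:strip} and $\bar\Phi(b)\sim e^{-b^2/2}/(b\sqrt{2\pi})$ complete the proof.
\end{proof}

\section{Degree bounds}\label{app:deg}

\begin{proof}[Proof of Proposition \ref{prop:deg}]
It suffices to bound degrees by $L^{3/4}$. In Euclidean space, two MST edges at a vertex form an angle of at least $60^\circ$. A volume comparison then bounds the degree by $3^d\le\sqrt L$.

In the second case let $C_0$ be the bound on in-degrees. Almost surely it holds for every subset of the sample. Suppose that $v$ is among the $K$ nearest neighbors of $M$ points. Keep $v$, and keep every other point independently with probability $1/K$. Each of the $M$ points is kept and has $v$ as its nearest neighbor with probability at least $1/(eK)$. So $M\le eC_0K$.

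A tree on at most $2L$ vertices has at most $2L/K$ edges that are $K$-heavy. For every other edge, one end is among the $K$ nearest neighbors of the other. Each degree is therefore at most $2L/K+K+eC_0K$. Take $K=\lceil\sqrt L\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
The marked observations are i.i.d., and \eqref{eq:mask} is symmetric and has no ties. Since $b^2\sim2\log(\gamma/L)$, the threshold is in the range of Theorem \ref{thm:arl}.

Call a pair \emph{preferred} if the first coordinate of \eqref{eq:mask} is zero. Among $2L$ observations, the number of preferred pairs at a given vertex is binomial with mean at most $\Delta/4$. All these numbers are at most $\Delta/2$, except with probability $2Le^{-\Delta/12}\le e^{-b^2}$ for large $L$.

Divide the circle into $\lceil16b^\kappa\rceil$ equal arcs. All pairs within an arc are preferred. By \eqref{eq:comp}, the preferred pairs available to any one of the $k$ forests form a graph with at most $2k\lceil16b^\kappa\rceil$ components. Preferred pairs come first in the order. So the $k$-MST of any subset has at most $2k^2\lceil16b^\kappa\rceil=O(L^{1/4})$ other edges, which is less than $\Delta/2$.

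Condition \ref{cond} therefore holds for all large $L$, whatever $F$ and $\rho$ are. Theorem \ref{thm:arl} applies along every sequence of models, which gives the uniformity over models. Uniformity in $y$ follows from continuity of the exponential law.
\end{proof}

\begin{thebibliography}{99}

\bibitem{FR} J. H. Friedman and L. C. Rafsky, ``Multivariate generalizations of the Wald--Wolfowitz and Smirnov two-sample tests,'' \emph{Ann. Statist.}, vol. 7, 1979.

\bibitem{CZ} H. Chen and N. Zhang, ``Graph-based change-point detection,'' \emph{Ann. Statist.}, vol. 43, 2015.

\bibitem{CCS} H. Chen, X. Chen, and Y. Su, ``A weighted edge-count two-sample test for multivariate and object data,'' \emph{J. Amer. Statist. Assoc.}, vol. 113, 2018.

\bibitem{CC19} L. Chu and H. Chen, ``Asymptotic distribution-free change-point detection for multivariate and non-Euclidean data,'' \emph{Ann. Statist.}, vol. 47, 2019.

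\bibitem{SHP} ``Change-point detection with the shortest Hamiltonian path: Exact inference and optimal localisation in any dimension,'' arXiv:2612.23958, 2026.

\bibitem{Chen19} H. Chen, ``Sequential change-point detection based on nearest neighbors,'' \emph{Ann. Statist.}, vol. 47, 2019.

\bibitem{CC22} L. Chu and H. Chen, ``Sequential change-point detection for high-dimensional and non-Euclidean data,'' \emph{IEEE Trans. Signal Process.}, vol. 70, 2022; arXiv:1810.05973.

\bibitem{SV} D. Siegmund and E. S. Venkatraman, ``Using the generalized likelihood ratio statistic for sequential detection of a change-point,'' \emph{Ann. Statist.}, vol. 23, 1995.

\bibitem{Vovk} V. Vovk, ``Testing randomness online,'' \emph{Statist. Sci.}, vol. 36, 2021.

\bibitem{BR} S. Bhattacharyya and A. Ramdas, ``Optimal distribution-free sequential change detection with conformal martingales,'' arXiv:2609.27179, 2026.

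\bibitem{BHT} B. C. Boniece, L. Horv\'ath, and L. Trapani, ``Online detection of distributional changes for time series in metric spaces,'' arXiv:2608.26422, 2026.

\bibitem{KL} H. Kesten and S. Lee, ``The central limit theorem for weighted minimal spanning trees on random points,'' \emph{Ann. Appl. Probab.}, vol. 6, 1996.

\bibitem{CS} S. Chatterjee and S. Sen, ``Minimal spanning trees and Stein's method,'' \emph{Ann. Appl. Probab.}, vol. 27, 2017.

\bibitem{AKN} M. Aizenman, H. Kesten, and C. M. Newman, ``Uniqueness of the infinite cluster and continuity of connectivity functions for short and long range percolation,'' \emph{Comm. Math. Phys.}, vol. 111, 1987.

\bibitem{IP} O. Israeli and Y. Peled, ``Noise sensitivity of the minimum spanning tree of the complete graph,'' arXiv:2306.07357, 2023.

\bibitem{CR} S. Chatterjee and S. Ray, ``On the stability of solutions to random optimization problems under small perturbations,'' arXiv:2410.21513, 2024.

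\bibitem{HP} N. Henze and M. D. Penrose, ``On the multivariate runs test,'' \emph{Ann. Statist.}, vol. 27, 1999.

\bibitem{dlP} V. H. de la Pe\~na, ``Decoupling and Khintchine's inequalities for $U$-statistics,'' \emph{Ann. Probab.}, vol. 20, 1992.

\bibitem{BBLM} S. Boucheron, O. Bousquet, G. Lugosi, and P. Massart, ``Moment inequalities for functions of independent random variables,'' \emph{Ann. Probab.}, vol. 33, 2005.

\bibitem{CCK} V. Chernozhukov, D. Chetverikov, and K. Kato, ``Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors,'' \emph{Ann. Statist.}, vol. 41, 2013.

\bibitem{KMB} A. K. Kuchibhotla, S. Mukherjee, and D. Banerjee, ``High-dimensional CLT: Improvements, non-uniform extensions and large deviations,'' \emph{Bernoulli}, vol. 27, 2021.

\bibitem{Seidel} R. Seidel, ``Backwards analysis of randomized geometric algorithms,'' in \emph{New Trends in Discrete and Computational Geometry}. Springer, 1993.

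\bibitem{Freedman} D. A. Freedman, ``On tail probabilities for martingales,'' \emph{Ann. Probab.}, vol. 3, 1975.

\bibitem{Siegmund} D. Siegmund, \emph{Sequential Analysis: Tests and Confidence Intervals}. Springer, 1985.

\bibitem{Pickands} J. Pickands III, ``Upcrossing probabilities for stationary Gaussian processes,'' \emph{Trans. Amer. Math. Soc.}, vol. 145, 1969.

\bibitem{AGG} R. Arratia, L. Goldstein, and L. Gordon, ``Two moments suffice for Poisson approximations: The Chen--Stein method,'' \emph{Ann. Probab.}, vol. 17, 1989.

\end{thebibliography}

\end{document}
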